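# Solvability of Quasilinear Variational Inequalities on Sobolev Lattices without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that monotonicity can be deleted from the Hartman-Stampacchia and Leray-Lions existence theorems for scalar operators of the form $-\operatorname{div}a(x,\nabla u)$. Let $\Omega\subseteq\mathbb R^n$ be bounded and open, let $1<p<\infty$, and let $a$ be any Carathéodory field with the standard $p$-growth and $p$-coercivity. Then the associated variational inequality is solvable, for every load, on every nonempty closed, convex and order-convex sublattice of $W^{1,p}(\Omega)$ on which a Poincaré inequality holds. This covers the Dirichlet problem and its one- and two-obstacle versions. The solutions are ordinary weak solutions, not measure-valued ones. The proof rests on a finite-dimensional theorem: the closed div-curl lamination hull of the graph of such a field is a union of maximal monotone graphs. We give applications to complementarity problems and to nonconvex integral functionals.

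Mathematics Subject Classification (2020): 35J87, 47J20, 35J62, 47H05, 49J45.

Keywords: Variational inequalities, Z-maps, Sobolev lattices, nonmonotone operators, convex integration.

## 1 Introduction

The existence theory of quasilinear variational inequalities is built on monotonicity. Let $K$ be a closed and convex subset of $W^{1,p}(\Omega)$, and consider the problem of finding a $u\in K$ such that

$$\int_\Omega a(x,\nabla u)\cdot\nabla(v-u)\,dx\ \ge\ \langle f,v-u\rangle\quad\text{for every }v\in K. \tag{1}$$

The classical argument, due to Minty (1962), Browder (1965), Leray and Lions (1965) and Hartman and Stampacchia (1966), has two steps. First, continuity and coercivity of $a$ allow one to solve finite-dimensional approximations of (1) by Brouwer's theorem. Second, the inequality

$$(a(x,\xi)-a(x,\eta))\cdot(\xi-\eta)\ge0$$

allows one to pass to a weak limit. Pseudomonotonicity offers no way around this inequality, for it amounts to essentially the same thing for these operators (Boccardo and Dacorogna (1984)).

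Order structure, however, can sometimes take the place of monotonicity. Nishimura and Ok (2012) proved that a variational inequality on a weakly compact and convex sublattice of a separable Hilbert lattice is solvable whenever its map is weakly order-Lipschitz; see also Li and Yao (2011). They also showed that this property is closely tied to being a Z-map in the sense of Riddell (1981). Now the operator in (1) is a Z-map for *every* field $a$, simply because it is local. It is therefore natural to ask whether (1) is solvable on suitable sublattices with no monotonicity at all. Their method does not answer this question, since the Sobolev norm is not a lattice norm and a nonmonotone field need not obey a comparison principle.

The purpose of this paper is to give an affirmative answer. We prove that (1) is solvable for every Carathéodory field with the standard growth and coercivity, provided that $K$ is a nonempty closed, convex and order-convex sublattice on which a Poincaré inequality holds. The field need not be a gradient, need not be differentiable, and need not be monotone on any open set.

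To our knowledge, this is new even for the Dirichlet problem with a smooth field that does not depend on $x$. Recent extensions of the Leray-Lions theorem, such as that of Cupini, Marcellini and Mascolo (2023), relax the growth conditions and retain monotonicity. The closest existence results without monotonicity concern forward-backward diffusion equations whose fluxes have a particular shape; see Höllig (1983), Zhang (2006) and Kim and Yan (2015). Like the last two of these papers, we build solutions by adding oscillations, an idea that belongs to convex integration; see Dacorogna and Marcellini (1999), Müller and Šverák (2003) and De Lellis and Székelyhidi (2012). That method usually starts from a subsolution with values in the (relative) interior of a suitable hull. For an arbitrary field we have no subsolution at hand, and no description of the hull, whose interior may be empty.

It may be useful to indicate how we meet these difficulties. By the compensated compactness theory of Murat (1978) and Tartar (1979), a gradient and a divergence-free field can oscillate jointly along directions $(\xi,\sigma)$ with $\xi\cdot\sigma=0$. Convexify the graph of $a(x,\cdot)$ along these directions. We show that a maximal monotone graph passes through every point of the resulting hull *without leaving it*. Solving a monotone problem therefore yields a subsolution. Oscillations bring it close to the graph of $a$, and solving a new monotone problem repairs the errors they create. Along this iteration, a certain element of the Hilbert lattice $L^2(\Omega;\ell^2)$ increases up to errors that are small in the weak topology. This forces it to converge in norm, which is enough to identify the limit as a solution.

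The paper is organized as follows. Section 2 collects the facts we need about Sobolev lattices and monotone sets. Section 3 studies the hull. We prove the extension theorem just described (Theorem 3.1), show that most maximal monotone graphs in the hull are strictly monotone except at points common to all of them (Proposition 3.3), and show that the hull cannot collapse when the field is perturbed (Proposition 3.5). Section 4 contains the solvability theorem (Theorem 4.1), and Section 5 gives applications. Throughout, the unknown is scalar and $a$ does not depend on $u$ itself. We make no claim about systems, uniqueness, or regularity beyond $W^{1,p}$.

## 2 Preliminaries

**Sobolev Lattices.** Let $\Omega$ be a nonempty bounded open subset of $\mathbb R^n$, $n\ge1$, let $1<p<\infty$, and put $p':=p/(p-1)$. The space $V:=W^{1,p}(\Omega)$ is a Riesz space under the almost everywhere order. A subset $K$ of $V$ is **order-convex** if $u,v\in K$, $w\in V$ and $u\le w\le v$ imply $w\in K$.

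We call $K$ an **obstacle set** if it is a nonempty closed, convex and order-convex sublattice of $V$ such that

$$\sup_{v\in K}\ \frac{\|v\|_p}{1+\|\nabla v\|_p}<\infty .$$

For instance, given $u_D\in V$ and measurable $\psi_\pm:\Omega\to[-\infty,\infty]$, the set

$$\{v\in u_D+W^{1,p}_0(\Omega):\ \psi_-\le v\le\psi_+\}$$

is an obstacle set whenever it is nonempty.

**Lemma 2.1.** *Let $K$ be an obstacle set. There exist $u_0\in K$ and $h\in V$ with $h\ge0$ such that $u_0+\varphi\in K$ for every $\varphi\in V$ with $|\varphi|\le h$, and such that any two members of $K$ have the same gradient a.e. on $\Omega_0:=\{h=0\}$.*

**Proof.** Let $(v_i)$ be dense in $K$. Choose numbers $\lambda_{ij}>0$ with sum $1$ such that $\sum\lambda_{ij}(\|v_i\|_V+\|v_j\|_V)<\infty$, and set

$$u_0:=\tfrac12\sum\lambda_{ij}(v_i+v_j),\qquad h:=\tfrac12\sum\lambda_{ij}\min\{1,|v_i-v_j|\}.$$

The functions $\frac12(v_i+v_j\pm\min\{1,|v_i-v_j|\})$ lie between $v_i\wedge v_j$ and $v_i\vee v_j$, and hence in $K$. Thus $u_0\pm h\in K$, and order-convexity gives the first claim. Any two members of $K$ agree a.e. on $\Omega_0$, and so do their gradients. ∎

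**Quasilinear Variational Inequalities.** A map $a:\Omega\times\mathbb R^n\to\mathbb R^n$ is an **admissible field** if it is measurable in $x$, continuous in $\xi$, and

$$a(x,\xi)\cdot\xi\ge c_1|\xi|^p-k_1(x),\qquad |a(x,\xi)|\le c_2|\xi|^{p-1}+k_2(x)$$

for some $c_1,c_2>0$, $k_1\in L^1(\Omega)$ and $k_2\in L^{p'}(\Omega)$. We write $a_x:=a(x,\cdot)$. Given $f\in V^*$, define $F:V\to V^*$ by

$$\langle F(u),v\rangle:=\int_\Omega a(x,\nabla u)\cdot\nabla v\,dx-\langle f,v\rangle .$$

Then (1) is the problem $\mathbf{VI}(K,F)$. If $(u-v)\wedge w=0$, then $\nabla u=\nabla v$ a.e. on $\{w>0\}$ and $\nabla w=0$ a.e. elsewhere, so $\langle F(u)-F(v),w\rangle=0$. Thus $F$ is a Z-map.

For $z=(\xi,\sigma)\in\mathbb R^n\times\mathbb R^n=\mathbb R^{2n}$, put

$$Q(z):=\xi\cdot\sigma,\qquad N(z):=|\xi|^p+|\sigma|^{p'},$$

and let $[z,w]:=Q(z+w)-Q(z)-Q(w)$ be the associated bilinear form. Given $c\in(0,\frac12]$ and $k\ge0$, let

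$$E_k:=\{z\in\mathbb R^{2n}:Q(z)\ge cN(z)-k\}.$$

By Young's inequality, there is an $L>0$, depending only on $c$ and $p$, such that

$$|\sigma|^{p'}\le L(|\xi|^p+k), \tag{2}$$

$$Q(z-w)\ge\tfrac c2N(z)-L(k+N(w)) \tag{3}$$

for all $z=(\xi,\sigma)\in E_k$ and $w\in\mathbb R^{2n}$.

A Carathéodory field is admissible if and only if the graph of $a_x$ lies in $E_{k(x)}$ for some such $c$ and some nonnegative $k(\cdot)\in L^1(\Omega)$. We fix $c$ and $k(\cdot)$ from now on. All fields we construct will be admissible with these same data.

Fix also an obstacle set $K$ and an $f\in V^*$. A **state** is a pair $(u,\sigma)\in K\times L^{p'}(\Omega;\mathbb R^n)$ such that $z(x):=(\nabla u(x),\sigma(x))\in E_{k(x)}$ a.e. and

$$\int_\Omega\sigma\cdot\nabla(v-u)\ge\langle f,v-u\rangle\quad\text{for every }v\in K. \tag{4}$$

We often denote a state by its $z$. Solving (1) means finding a state with $\sigma=a(x,\nabla u)$.

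**Lemma 2.2.** *The set of all states is bounded in $V\times L^{p'}$, and any two states satisfy $\int_\Omega Q(z-z')\le0$. If $A$ is an admissible field that is monotone in $\xi$, there is a state with $\sigma=A(x,\nabla u)$.*

**Proof.** For the first claim, test (4) with a fixed $v$ and use Young's inequality. For the second, test each state with the other and add. The third is the classical theorem of Browder (1965) and Hartman and Stampacchia (1966) for continuous, monotone and coercive operators. ∎

**Monotone Sets.** A set $M\subseteq\mathbb R^{2n}$ is **monotone** if $Q(z-w)\ge0$ for all $z,w\in M$. We identify maps with their graphs, and use the following standard facts (Rockafellar and Wets (1998), Chapter 12).

A maximal monotone set is closed, has convex fibers, and has full domain if it is bounded over bounded sets. It is parametrized by $y=\xi+\sigma\in\mathbb R^n$, with $\xi-\sigma$ a 1-Lipschitz function of $y$. Locally uniform convergence of these Minty parametrizations makes the collection $\mathbb M$ of maximal monotone sets a Polish space, and agrees with Kuratowski convergence. For each number $k$, the members of $\mathbb M$ contained in $E_k$ form a compact set by the Arzelà-Ascoli theorem.

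A vector $v$ is **null** if $Q(v)=0$. A set is **null-convex** if it contains the segment between any two of its points whose difference is null. For any $z$, the function $Q(\cdot-z)$ is affine along null directions. Hence $E_k$ and $\{w:Q(w-z)\ge0\}$ are closed and null-convex.

By a **frame** we mean linear coordinates $(\pi,\rho)$ on $\mathbb R^{2n}$ of the form $(\xi,\sigma)$ or $(\sigma-S\xi,\xi)$, where $S$ is a skew-symmetric matrix. In any frame, $Q(z)=\pi z\cdot\rho z$. It follows that $\pi$ is proper on $E_k$.

Every null vector $(\alpha,\beta)$ lies in $\ker\pi$ for some frame. Indeed, take $\pi=\xi$ if $\alpha=0$, and $S=(\beta\alpha^T-\alpha\beta^T)/|\alpha|^2$ otherwise.

**Lemma 2.3.** *Fix a frame and a number $k\ge0$.*

*(a) Let $M\subseteq E_k$ be closed, with nonempty convex $\pi$-fibers, and let $z\notin M$. There is a nonempty open set of vectors $\eta$ such that $Q(w-z)<0$ whenever $w\in M$, $\pi w=\pi z+s\eta$ and $s>0$ is small.*

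*(b) A monotone set $M\subseteq E_k$ is maximal monotone if and only if it is closed and all its $\pi$-fibers are nonempty and convex.*

*(c) If $M_0,M_1\in\mathbb M$ lie in a null-convex set $C\subseteq E_k$ and $0<t<1$, then the **mixture***

$$M_t:=\{(1-t)w_0+tw_1:\ w_0\in M_0,\ w_1\in M_1,\ \pi w_0=\pi w_1\}$$

*belongs to $\mathbb M$ and lies in $C$. Moreover, $M_t\to M_0$ as $t\to0$.*

**Proof.** (a) By separation, there is a nonempty open set of vectors $\eta$ with $(\rho w-\rho z)\cdot\eta<0$ on the fiber of $M$ over $\pi z$. By closedness and properness, this inequality persists on nearby fibers.

(b) Sufficiency follows from (a). Necessity follows from the facts recalled above, applied in the coordinates $(\pi,\rho)$.

(c) If $\pi w_0=\pi w_1$ and $\pi z_0=\pi z_1$, the corresponding convex combinations satisfy

$$Q(w_t-z_t)=(1-t)Q(w_0-z_0)+tQ(w_1-z_1). \tag{5}$$

Thus $M_t$ is monotone. It lies in $C$ because $\ker\pi$ consists of null vectors, and it is maximal by (b). Any cluster point of $M_t$ as $t\to0$ contains $M_0$, and hence equals it. ∎

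## 3 Monotone Maps in the Hull of a Graph

Until the last part of this section, $k$ is a number and $a:\mathbb R^n\to\mathbb R^n$ is a continuous map whose graph $\Gamma=\Gamma(a)$ lies in $E_k$. Its **hull** $C=C(a)$ is the smallest closed null-convex set containing $\Gamma$. Then $C\subseteq E_k$, and the set

$$\mathcal M=\mathcal M(a):=\{M\in\mathbb M:M\subseteq C\}$$

is compact and closed under mixtures.

**An Extension Theorem.** It is not evident that $\mathcal M$ is nonempty. The following result says considerably more.

**Theorem 3.1.** *Every monotone subset of $C$ is contained in a member of $\mathcal M$. In particular, $C$ is the union of the members of $\mathcal M$.*

**Proof.** Call a closed set $D\subseteq E_k$ *spanning* if for each $\delta>0$ there is a continuous $\phi:\mathbb R^n\to\mathbb R^{2n}$ whose range lies within distance $\delta$ of $D$ and which satisfies $\phi(\xi)=(\xi,a(\xi))$ outside a compact set. Clearly $C$ is spanning. The first component of such a $\phi$ is onto by Brouwer's theorem. By (2) and closedness, therefore, a spanning set has a point over every $\xi\in\mathbb R^n$.

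We claim that if $D$ is spanning and null-convex, and $z\in D$, then

$$D':=\{w\in D:Q(w-z)\ge0\}$$

is also spanning. Put $\theta_\delta(s):=\min\{1,(1+s/\delta)^+\}$ and

$$T_\delta(w):=z+\theta_\delta(Q(w-z))\,(w-z).$$

By (3), $T_\delta$ fixes all points of $\Gamma$ outside a compact set. The maps $T_\delta\circ\phi$ will thus prove the claim, once we show that

$$\sup\{\operatorname{dist}(T_\delta(w),D'):\operatorname{dist}(w,D)\le\delta\}\to0\quad\text{as }\delta\to0. \tag{6}$$

Take $\delta_j\to0$, points $w_j$, and points $w_j'\in D$ with $|w_j-w_j'|\le\delta_j$. We may pass to subsequences. If $|w'_j|\to\infty$, then (3) shows that $T_{\delta_j}(w_j)=w_j$ and $w_j'\in D'$ for large $j$. Otherwise we may assume that $w_j\to w\in D$, and there are three cases.

- If $Q(w-z)>0$, then $T_{\delta_j}(w_j)\to w\in D'$.
- If $Q(w-z)<0$, then $T_{\delta_j}(w_j)=z\in D'$ for large $j$.
- If $Q(w-z)=0$, then $T_{\delta_j}(w_j)$ approaches the segment from $z$ to $w$, which lies in $D'$ by null-convexity.

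This proves (6), and hence the claim.

The set $D'$ is again null-convex, so the claim can be iterated. It follows that

$$\{w\in C:Q(w-z_i)\ge0,\ i=1,\dots,r\}$$

is spanning for every finite monotone set $\{z_1,\dots,z_r\}\subseteq C$.

Now use Zorn's lemma to extend the given monotone set to a set $M$ that is maximal among the monotone subsets of $C$. Then

$$M=\{w\in C:Q(w-z)\ge0\text{ for all }z\in M\}.$$

This set is closed and null-convex, so its fibers over $\xi$ are convex. They are nonempty by the previous paragraph and the compactness of the fibers of $C$. By Lemma 2.3(b), $M\in\mathcal M$. ∎

**Remark 3.1.** Extending monotone sets by a fixed point argument goes back to Debrunner and Flor (1964). The point of Theorem 3.1 is that the extension stays inside the nonconvex set $C$. A related link between connectedness and ellipticity, for sets of $2\times2$ matrices without rank-one connections, is due to Šverák (1993).

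**Rigid Points and Strict Graphs.** Call $z\in\mathbb R^{2n}$ **rigid** if $Q(z-\gamma)\ge0$ for all $\gamma\in\Gamma$. By the definition of the hull, the same inequality then holds for all $\gamma\in C$. Hence a rigid point belongs to every member of $\mathcal M$. It also belongs to $\Gamma$, by Lemma 2.3(a). The set of rigid points is closed, and may be empty.

**Lemma 3.2.** *Let $z$ be nonrigid and let $v\ne0$ be null. There is a $w\in C$ with $Q(w-z)=0$ and $[w-z,v]\ne0$.*

**Proof.** Take $\gamma\in\Gamma$ with $Q(z-\gamma)<0$, and take $M\in\mathcal M$ containing $\gamma$. Then $z\notin M$. Choose a frame with $\pi v=0$, and choose $\eta$ as in Lemma 2.3(a) with $\eta\cdot\rho v\ne0$. The set

$$\{(\rho w-\rho z)\cdot\eta:\ w\in M,\ \pi w=\pi z+s\eta,\ s>0\}$$

is an interval, being the image of $(0,\infty)$ under an upper hemicontinuous correspondence with nonempty interval values. It contains negative numbers (small $s$) and, by (3), positive numbers (large $s$). So it contains $0$. The corresponding $w$ satisfies $Q(w-z)=0$ and $[w-z,v]=s\,\eta\cdot\rho v\ne0$. ∎

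We say that $M\in\mathcal M$ is **strict** if any two distinct points of $M$ with null difference are both rigid. Since rigid points lie on $\Gamma$, a strict $M$ is single-valued. It is therefore the graph of a continuous monotone self-map of $\mathbb R^n$.

Finite and countable pointwise convex combinations of strict maps are strict. Indeed, such a combination is continuous by (2), is monotone, and lies in $C$. If it has a null pair over $\xi\ne\xi'$, then so does every constituent of positive weight. Hence $(\xi,a(\xi))$ and $(\xi',a(\xi'))$ are rigid, and they are the points of the combination over $\xi$ and $\xi'$.

**Proposition 3.3.** *The strict members of $\mathcal M$ are dense in $\mathcal M$.*

**Proof.** Call $(w,w')\in C\times C$ *bad* if $v:=w'-w$ is nonzero and null, and $w$ is nonrigid. Fix a bad pair, and pick a nonrigid $z$ in the open segment between $w$ and $w'$. By Lemma 3.2 there is a $w_0\in C$ with $Q(w_0-z)=0$ and $[w_0-z,v]\neq0$. Since

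$$Q(w_0-z-tv)=-t[w_0-z,v],$$

the open segment contains a point $z'$ with $Q(w_0-z')>0$. By Theorem 3.1, some $M_1\in\mathcal M$ contains both $w_0$ and $z'$.

Choose a frame with $\pi w_0=\pi z$. Then $\pi z\ne\pi z'$, so $e:=\pi v\ne0$. On the part of $M_1$ over the line $\pi w+\mathbb Re$, the quantity $e\cdot\rho y$ does not decrease from one fiber to a later one. It takes different values at $w_0$ and $z'$, which lie over points strictly between $\pi w$ and $\pi w'$. Consequently, $Q(y-y')>0$ whenever $y,y'\in M_1$ and $(\pi y,\pi y')=(\pi w,\pi w')$. By properness, this remains true for $(\pi y,\pi y')$ in a compact neighborhood $O$ of $(\pi w,\pi w')$.

Now consider the set

$$\{M\in\mathcal M:\ Q(y-y')>0\text{ whenever }y,y'\in M\text{ and }(\pi y,\pi y')\in O\}.$$

It is open in $\mathcal M$ by properness. It is dense because, by (5), it contains every mixture of a member of $\mathcal M$ with $M_1$. Its members contain no bad pair in a fixed neighborhood of $(w,w')$. Countably many such neighborhoods cover all bad pairs, so Baire's theorem completes the proof. ∎

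**Lemma 3.4.** *(a) For every $\xi$, the vector $a(\xi)$ is in the closure of $\{B(\xi):B\text{ is strict}\}$.*

*(b) Let $\gamma,\gamma'\in\Gamma$, with $\gamma$ nonrigid. If $Q(\gamma-w)^-=Q(\gamma'-w)^-$ for all $w\in C$, then $\gamma=\gamma'$.*

**Proof.** (a) The set in question is convex. If the claim fails, there exist a vector $e$ and a number $r<e\cdot a(\xi)$ with $e\cdot B(\xi)\le r$ for all strict $B$. Choose $t>0$ with $e\cdot a(\xi-te)>r$, and choose $M\in\mathcal M$ through $(\xi-te,a(\xi-te))$. By monotonicity, $e\cdot\sigma>r$ whenever $(\xi,\sigma)\in M$. But if strict maps $B_j$ converge to $M$, then $(\xi,B_j(\xi))$ has a cluster point in $M$. This is a contradiction.

(b) Write $\gamma=(\xi,a(\xi))$ and $v:=\gamma'-\gamma$. Taking $w=\gamma$ gives $Q(v)\ge0$.

As $\gamma$ is nonrigid, some member of $\mathcal M$ misses it, and so does some strict one. By (a) and convexity, there are strict maps $B$ with $B(\xi)$ different from, but arbitrarily close to, $a(\xi)$. Applying Lemma 2.3(a) to these maps, we find points $w\in C$ arbitrarily close to $\gamma$ with $Q(\gamma-w)<0$. By hypothesis, $Q(\gamma'-w)<0$ at these points. Hence $Q(v)\le0$, and $v$ is null.

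Suppose $v\ne0$. The midpoint $z$ of $\gamma$ and $\gamma'$ is nonrigid, since $Q(z-w)<0$ whenever $w\in C$ and $Q(\gamma-w)<0$. For the point $w$ given by Lemma 3.2, the numbers $Q(\gamma-w)$ and $Q(\gamma'-w)$ equal $\pm\frac12[w-z,v]$. They have opposite signs, contradicting the hypothesis. ∎

**Perturbation of the Graph.** A null segment between two points of $\Gamma$ may disappear when $a$ is perturbed. The points of the hull nevertheless survive.

**Proposition 3.5.** *Let $a_j$ be continuous maps with graphs in $E_k$, and suppose $a_j\to a$ locally uniformly.*

*(a) $\operatorname{dist}(z,C(a_j))\to0$ for every $z\in C(a)$.*

*(b) If $\Gamma(a_j)\subseteq C(a)$ for all $j$, then every strict $A\in\mathcal M(a)$ is the limit of a sequence $M^j\in\mathcal M(a_j)$.*

**Proof.** (a) Passing to a subsequence, we may assume that $C(a_j)$ has a Kuratowski limit $C_\infty$. This set is closed and contains $\Gamma(a)$, so it suffices to show that it is null-convex.

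Let $z_0,z_1\in C_\infty$ have null difference, fix $t\in(0,1)$, and choose a frame with $\pi z_0=\pi z_1$. For $i=0,1$, take $z_i^j\in C(a_j)$ converging to $z_i$, and take $M_i^j\in\mathcal M(a_j)$ containing $z_i^j$. Along a subsequence, the mixtures $M_t^j$ converge to some $M\in\mathbb M$ with $M\subseteq C_\infty$.

By properness, each $w\in M$ can be written as $(1-t)w_0+tw_1$, where $\pi w_0=\pi w_1$ and $w_i$ is a subsequential limit of points of $M_i^j$. Then $Q(w_i-z_i)\ge0$, and (5) gives $Q(w-z_t)\ge0$ for $z_t:=(1-t)z_0+tz_1$. As $M$ is maximal, $z_t\in M\subseteq C_\infty$.

(b) Here $\mathcal M(a_j)\subseteq\mathcal M(a)$. Any two distinct nonrigid points $w,w'$ of $A$ satisfy $Q(w-w')>0$. By (a), therefore, any finite set of such points is approximated, for large $j$, by a monotone subset of $C(a_j)$.

Theorem 3.1 and a diagonal argument now give $M^j\in\mathcal M(a_j)$ with $\operatorname{dist}(w,M^j)\to0$ for every nonrigid $w\in A$. Every $M^j$ also contains all points that are rigid for $a$. Thus any cluster point of $(M^j)$ contains $A$, and so equals $A$. ∎

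**Measurable Dependence.** We now return to fields that depend on $x$.

**Lemma 3.6.** *For every admissible field $a$ there are admissible fields $B_1,B_2,\dots$ such that, for a.e. $x$, the maps $B_i(x,\cdot)$ are strict members of $\mathcal M(a_x)$ and are dense in $\mathcal M(a_x)$.*

**Proof.** For each integer $r\geq 0$, let $\mathcal A_r$ be the space of continuous maps with graph in $E_r$, under locally uniform convergence. By Proposition 3.5(a), $(b,z)\mapsto\operatorname{dist}(z,C(b))$ is upper semicontinuous on $\mathcal A_r\times\mathbb R^{2n}$. Let $m$ denote the Minty parametrization of $M\in\mathbb M$. Then $M\subseteq C(b)$ if and only if $\operatorname{dist}(m(y),C(b))=0$ for all rational $y$. This is a Borel condition on $(b,M)$.

Strictness fails exactly when, for some positive integer $l$ and rational $\eta$, there exist $y,y'$ with

$$|y|,|y'|\le l,\quad |y-y'|\ge\tfrac1l,\quad Q(m(y)-m(y'))=0,\quad Q(m(y)-(\eta,b(\eta)))\le-\tfrac1l .$$

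For fixed $l$ and $\eta$, this is a closed condition on $(b,M)$.

Hence the correspondence that assigns to $x$ the strict members of $\mathcal M(a_x)$ has a measurable graph. Its values are nonempty. By the Aumann-von Neumann selection theorem (Castaing and Valadier (1977), Theorem III.22), such a correspondence has a pointwise dense sequence of Lebesgue measurable selections. These are Carathéodory fields, because evaluation at $\xi$ is continuous on the single-valued members of $\mathbb M$ that lie in $E_r$. Proposition 3.3 gives density in $\mathcal M(a_x)$. ∎

## 4 Variational Inequalities on Sobolev Lattices

The following is our main result.

**Theorem 4.1.** *Let $\Omega\subseteq\mathbb R^n$ be bounded and open, let $1<p<\infty$, and let $K\subseteq W^{1,p}(\Omega)$ be an obstacle set. For every admissible field $a$ and every $f\in W^{1,p}(\Omega)^*$, there is a $u\in K$ such that*

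$$\int_\Omega a(x,\nabla u)\cdot\nabla(v-u)\,dx\ge\langle f,v-u\rangle\quad\text{for every }v\in K.$$

The proof occupies the rest of this section. Fix $u_0$, $h$ and $\Omega_0$ as in Lemma 2.1. The values of $a$ on $\Omega_0$ do not affect the inequality, so we may assume that $a(x,\xi)=|\xi|^{p-2}\xi$ there. Then

$$C(a_x)=\Gamma(a_x)\quad\text{for }x\in\Omega_0. \tag{7}$$

**Oscillations.** For an open set $O$, let $\mathcal T(O)$ be the linear space of pairs $(\nabla\varphi,\tau)$ with $\varphi\in C_c^\infty(O)$, $\tau\in C_c^\infty(O;\mathbb R^n)$ and $\operatorname{div}\tau=0$. Its members have mean zero. With $Y:=(0,1)^n$, define

$$g^\sharp(z):=\inf_{w\in\mathcal T(Y)}\int_Yg(z+w(y))\,dy$$

for continuous $g:\mathbb R^{2n}\to\mathbb R_+$. Then $g^\sharp$ is upper semicontinuous and $0\le g^\sharp\le g$.

The next lemma is standard in relaxation theory; compare Fonseca and Müller (1999) and Braides, Fonseca and Leoni (2000). We prove it in the form we need.

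**Lemma 4.2.** *(a) Let $O$ be bounded and open, and let $g:O\times\mathbb R^{2n}\to\mathbb R_+$ be a Carathéodory function with $\sup_{|w|\le R}g(\cdot,w)$ integrable for each $R$. For every $\varepsilon>0$ there is a uniformly bounded, weakly null sequence $(\nabla\varphi_m,\tau_m)$ in $\mathcal T(O)$ such that $\varphi_m\to0$ uniformly and*

$$\lim_m\int_Og(x,\nabla\varphi_m,\tau_m)\,dx<\int_Og^\sharp(x,0)\,dx+\varepsilon .$$

*(b) Let $b:\mathbb R^n\to\mathbb R^n$ be continuous with graph in some $E_k$. If a continuous $g:\mathbb R^{2n}\to\mathbb R_+$ vanishes on $\Gamma(b)$, then $g^\sharp$ vanishes on $C(b)$.*

**Proof.** (a) Let $w_0=0,w_1,w_2,\dots$ be uniformly dense in $\mathcal T(Y)$, and set $G_l(x):=\int_Yg(x,w_l(y))\,dy$. These functions are integrable, and $\min_{l\le r}G_l$ decreases to $g^\sharp(\cdot,0)$ as $r\to\infty$.

Fix a large $r$, and approximate in measure, by finite unions of cubes, the sets on which each index first attains this minimum. This gives finitely many disjoint open cubes $O_s\subseteq O$ and indices $l_s$ with

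$$\sum_s\int_{O_s}G_{l_s}+\int_{O\setminus\bigcup O_s}G_0<\int_Og^\sharp(x,0)\,dx+\varepsilon.$$

Divide each $O_s$ into $m^n$ equal cubes, place a rescaled copy of $w_{l_s}$ in each, and use zero elsewhere. The resulting sequence has the stated convergence properties. Its integrals converge to the left side above, by the Riemann-Lebesgue lemma for functions in $L^1(O_s;C(\overline Y))$.

(b) Applying (a) on $Y$ to the integrand $(y,w')\mapsto g(z+w(y)+w')$ gives

$$g^\sharp(z)\le\int_Yg^\sharp(z+w(y))\,dy\quad\text{for every }w\in\mathcal T(Y). \tag{8}$$

Let $v=(\alpha,\beta)$ be null, with $\beta=0$ if $n=1$. There is a unit vector $\nu$ such that $\alpha\in\mathbb R\nu$ and $\beta\cdot\nu=0$. Take $\zeta\in C_c^\infty(Y)$ with $0\le\zeta\le1$ and a smooth 1-periodic function $H$. Put $\psi_m(y):=m^{-1}\zeta(y)H(m\nu\cdot y)$. Then

$$\big((\alpha\cdot\nu)\nabla\psi_m,\ (\beta\nu^T-\nu\beta^T)\nabla\psi_m\big)=\zeta(y)H'(m\nu\cdot y)\,v+O(1/m)$$

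belongs to $\mathcal T(Y)$. Insert it in (8), let $m\to\infty$, and then let $\zeta\to1$. Finally, let $H'$ tend boundedly to a function that equals $-t$ and $1-t$ in the proportions $1-t$ and $t$. Upper semicontinuity shows that $g^\sharp$ is convex in the direction $v$.

If $n\ge2$, then $g^\sharp$ is convex in every null direction. In particular, it is separately convex, and hence continuous. Its zero set is thus closed and null-convex, and contains $C(b)$.

If $n=1$, the set

$$\{(\xi,\sigma):\min_{\eta\ge\xi}b(\eta)\le\sigma\le\max_{\eta\le\xi}b(\eta)\}$$

is closed and null-convex, so it contains $C(b)$. By the intermediate value theorem, each of its points lies on a horizontal segment with endpoints in $\Gamma(b)$. Hence $g^\sharp$ vanishes there. ∎

Call a sequence $(u_m,\sigma_m)$ in $K\times L^{p'}(\Omega;\mathbb R^n)$ an **asymptotic state** if $z_m:=(\nabla u_m,\sigma_m)\in E_{k(x)}$ a.e. and

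$$\liminf_m\Big(\int_\Omega\sigma_m\cdot\nabla(v_m-u_m)-\langle f,v_m-u_m\rangle\Big)\ge0 \tag{9}$$

for every bounded sequence $(v_m)$ in $K$. Any sequence of states is an asymptotic state.

**Lemma 4.3.** *Let $b$ be an admissible field. Let $(u,\sigma)$ be a state with $z(x)\in C(b_x)$ a.e., and with $\sigma=b(x,\nabla u)$ a.e. on $\Omega_0$. Then $(u,\sigma)$ is the weak limit of an asymptotic state with $\sigma_m=b(x,\nabla u_m)$.*

**Proof.** Let $\chi$ be the indicator function of $\{h>0\}$, and put

$$g(x,\alpha,\beta):=|\sigma(x)+\beta-b(x,\nabla u(x)+\chi(x)\alpha)|^{p'}.$$

By Lemma 4.2(b) and the hypothesis on $\Omega_0$, we have $g^\sharp(x,0)=0$ a.e. Given $\varepsilon\in(0,1)$, take $\varphi_m$ and $\tau_m$ from Lemma 4.2(a). Choose $t_m>0$ with $t_m\to0$ and $\|\varphi_m\|_\infty\le t_m^2$, and set

$$\theta_m:=\min\{1,h/t_m\},\qquad u_m:=(1-t_m)u+t_mu_0+\theta_m\varphi_m .$$

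Since $|\theta_m\varphi_m|\le t_mh$, Lemma 2.1 and convexity give $u_m\in K$ for large $m$. Moreover,

$$|\nabla u_m-\nabla u-\chi\nabla\varphi_m|\le t_m\big(|\nabla(u_0-u)|+|\nabla h|\big)+|\theta_m-\chi|\,\|\nabla\varphi_m\|_\infty .$$

The right side tends to zero a.e. and is dominated in $L^p$. Thus $u_m\rightharpoonup u$. By (2), the uniform continuity of $b_x$ on bounded sets, and dominated convergence,

$$\|\sigma+\tau_m-b(x,\nabla u_m)\|_{p'}^{p'}<\varepsilon\quad\text{for large }m.$$

As $\int\tau_m\cdot\nabla u_m=0$, it follows that, for large $m$,

$$c\|\nabla u_m\|_p^p-\|k\|_1\le\int b(x,\nabla u_m)\cdot\nabla u_m\le(\|\sigma\|_{p'}+1)\|\nabla u_m\|_p .$$

So $u_m$ and $\tau_m$ are eventually bounded in $V$ and $L^{p'}$, independently of $\varepsilon$. The weak topologies are metrizable on bounded sets. A diagonal argument therefore yields a sequence with

$$u_m\rightharpoonup u,\qquad\tau_m\rightharpoonup0,\qquad\|\sigma+\tau_m-\sigma_m\|_{p'}\to0,$$

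where $\sigma_m:=b(x,\nabla u_m)$. Since $\tau_m$ annihilates gradients, the expression in (9) equals

$$\int\sigma\cdot\nabla(v_m-u)-\langle f,v_m-u\rangle+o(1).$$

Now (9) follows from (4). ∎

**An Order-Theoretic Measure of Progress.** Fix fields $B_l$ as in Lemma 3.6. Enumerate the functions $x\mapsto(\eta,B_l(x,\eta))$, where $\eta\in\mathbb Q^n$ and $l\ge1$, as $w_1,w_2,\dots$. They belong to $L^p\times L^{p'}$, and by Theorem 3.1 their values are dense in $C(a_x)$. Put $\omega_i:=1+L(k+N(w_i))\in L^1(\Omega)$ and

$$q_i(x,z):=2^{-i}\,\frac{Q(z-w_i(x))^-}{\omega_i(x)},\qquad q:=(q_1,q_2,\dots).$$

Then $q(x,z)=0$ if and only if $z$ is rigid for $a_x$.

By (3), $0\le q_i\le2^{-i}$ on $E_{k(x)}$, so $q(x,\cdot)$ is continuous from $E_{k(x)}$ into $\ell^2$. If $z$ is measurable with $z(x)\in E_{k(x)}$ a.e., then $q(z):=q(\cdot,z(\cdot))$ lies in a fixed bounded subset of the positive cone of the Hilbert lattice

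$$\mathcal H:=L^2(\Omega;\ell^2).$$

The next lemma is a one-sided form of the div-curl lemma.

**Lemma 4.4.** *Let an asymptotic state converge weakly to $(u,\sigma)$, and put $z:=(\nabla u,\sigma)$. If $q(z_m)\rightharpoonup y$ in $\mathcal H$, then $q_i(x,z(x))\le y_i(x)$ a.e. for every $i$.*

**Proof.** Take $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$. The function $v_m:=u_m+\zeta(u-u_m)$ lies between $u\wedge u_m$ and $u\vee u_m$, and hence in $K$. Since $u_m\to u$ in $L^p_{\rm loc}$, (9) gives

$$\limsup_m\int\zeta\,Q(z_m)\le\int\zeta\,Q(z).$$

Now $Q(z_m-w_i)+2^i\omega_iq_i(z_m)\ge0$. The difference $Q(z_m-w_i)-Q(z_m)$ is affine in $z_m$, and $q_i(z_m)\to y_i$ weak-$*$ in $L^\infty$. Multiplying by $\zeta$, integrating and passing to the limit, we get

$$\int\zeta\,\big(Q(z-w_i)+2^i\omega_iy_i\big)\ge0.$$

As $\zeta$ is arbitrary and $y_i\ge0$, the claim follows. ∎

**Improving a State.** Call a state **regular** if $\sigma=A(x,\nabla u)$ for an admissible field $A$ such that $A_x$ is a strict member of $\mathcal M(a_x)$ for a.e. $x$. Regular states exist by Lemmas 2.2 and 3.6. For $z=(\xi,\sigma)$, write

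$$d(x,z):=|\sigma-a(x,\xi)|.$$

Both $q$ and $d$ vanish at rigid points. Hence:

(∗) If two points of a strict member of $\mathcal M(a_x)$ have null difference, then they have the same values of $q(x,\cdot)$ and $d(x,\cdot)$.

**Proposition 4.5.** *Let $z$ be a regular state, let $\delta>0$, and let $y^1,\dots,y^r\in\mathcal H_+$. There is a regular state $z^*$ such that*

$$|\{x:d(x,z^*(x))>\delta\}|<\delta\qquad\text{and}\qquad\langle q(z^*)-q(z),y^s\rangle>-\delta\quad(s=1,\dots,r).$$

**Proof.** For each positive integer $j$, define

$$\lambda_l^j(x,\xi):=\frac{2^{-l}\big(1/j-|B_l(x,\xi)-a(x,\xi)|\big)^+}{\sum_i2^{-i}\big(1/j-|B_i(x,\xi)-a(x,\xi)|\big)^+}.$$

The denominator is positive by Lemmas 3.4(a) and 3.6. Put

$$D^j(x,\xi;\eta):=\sum_l\lambda^j_l(x,\xi)B_l(x,\eta),\qquad b^j(x,\xi):=D^j(x,\xi;\xi).$$

Then $D^j$ is measurable in $x$ and jointly continuous in $(\xi,\eta)$, and each $D^j(x,\xi;\cdot)$ is a strict member of $\mathcal M(a_x)$. The field $b^j$ is admissible, with

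$$\Gamma(b^j_x)\subseteq C(a_x)\qquad\text{and}\qquad|b^j-a|\le1/j.$$

*Step 1: Moving into the hull of $b^j$.* Let $A$ be the field associated with the regular state $z=(\nabla u,\sigma)$. By Proposition 3.5(b), the distance in $\mathbb M$ from $A_x$ to $\mathcal M(b_x^j)$ tends to zero. Apply Lemma 3.6 to $b^j$, and at each $x$ take the first field in the resulting sequence that attains this distance to within $1/j$. We obtain monotone admissible fields $A^j$ with $A_x^j\in\mathcal M(b^j_x)$ and $A_x^j\to A_x$ a.e.

By Lemma 2.2, there are states $z^j=(\nabla u^j,A^j(x,\nabla u^j))$. They are bounded, and $\int Q(z^j-z)\le0$. Put $\tilde z^j:=(\nabla u,A^j(x,\nabla u))$. Then $\tilde z^j\to z$ a.e. and, by (2), in $L^p\times L^{p'}$. Hence

$$\limsup_j\int Q(z^j-\tilde z^j)\le0.$$

The integrand is nonnegative, so along a subsequence it tends to zero a.e.

By (3), for a.e. $x$ the sequence $z^j(x)$ is then bounded. Its cluster points lie on $A_x$ and differ from $z(x)$ by null vectors. By (∗), $q(z^j)\to q(z)$ a.e., and hence in $\mathcal H$. Fix $j$ such that $1/j<\delta$ and

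$$\langle q(z^j)-q(z),y^s\rangle>-\delta\quad(s=1,\dots,r). \tag{10}$$

*Step 2: Oscillating.* In view of (7), Lemma 4.3 applies to $b^j$ and $z^j$. It gives an asymptotic state $z_m=(\nabla u_m,b^j(x,\nabla u_m))$ that converges weakly to the state $z^j$. Along a subsequence, $q(z_m)\rightharpoonup y$, and $y\ge q(z^j)$ by Lemma 4.4. As $y^s\ge0$, (10) yields

$$\lim_m\langle q(z_m)-q(z),y^s\rangle>-\delta\quad(s=1,\dots,r). \tag{11}$$

Note also that $d(x,z_m(x))\le1/j<\delta$.

*Step 3: Returning to an exact state.* The field $(x,\eta)\mapsto D^j(x,\nabla u_m(x);\eta)$ is admissible and strict, and its graph at $x$ passes through $z_m(x)$. Let $z_m^*=(\nabla u_m^*,\sigma_m^*)$ be a state for this field, as given by Lemma 2.2. It is regular.

Test (4) for $z_m^*$ with $u_m$, test (9) with $u_m^*$, and add. We find that

$$\limsup_m\int Q(z_m^*-z_m)\le0.$$

Again the integrand is nonnegative, so we may assume that it tends to zero a.e.

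Fix an $x$ at which it does, and consider any subsequence along which $\nabla u_m(x)$ converges to some $\xi$. Then $z_m(x)\to(\xi,b^j(x,\xi))$, and $z^*_m(x)$ is bounded by (3). Every cluster point of $z_m^*(x)$ lies on the strict graph $D^j(x,\xi;\cdot)$, and differs by a null vector from the point $(\xi,b^j(x,\xi))$ of that graph. By (∗), for every $R$,

$$\mathbf 1_{\{|\nabla u_m|\le R\}}\Big(\|q(x,z_m^*)-q(x,z_m)\|_{\ell^2}+|d(x,z_m^*)-d(x,z_m)|\Big)\to0\quad\text{a.e.}$$

Since $\nabla u_m$ is bounded in $L^p$, the expression in parentheses tends to zero in measure. In particular, $q(z_m^*)-q(z_m)\to0$ in $\mathcal H$. By (11), we may take $z^*:=z_m^*$ for large $m$. ∎

**Proof of Theorem 4.1.** Start from any regular state $z^1$. By Proposition 4.5, we can choose regular states $z^l=(\nabla u^l,\sigma^l)$ inductively so that $d(x,z^l)\to0$ in measure and the vectors $y^l:=q(z^l)\in\mathcal H_+$ satisfy

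$$\langle y^{l+1}-y^l,y^s\rangle>-2^{-l}\quad\text{whenever }s\le l.$$

For $l>s$, summation gives $\langle y^l-y^s,y^s\rangle\ge-2^{1-s}$. Therefore

$$0\le\|y^l-y^s\|^2\le\|y^l\|^2-\|y^s\|^2+2^{2-s}.$$

It follows first that the bounded sequence $\|y^l\|$ converges, and then that $(y^l)$ is Cauchy. Let $y$ be its limit.

Passing to a subsequence, we may assume that $y^l(x)\to y(x)$ and $d(x,z^l(x))\to0$ a.e., and that $(u^l,\sigma^l)\rightharpoonup(u,\sigma)$ with $u\in K$. Put $z:=(\nabla u,\sigma)$. We claim that, for a.e. $x$,

$$z(x)\in\Gamma(a_x)\qquad\text{and}\qquad\liminf_lQ(z^l(x)-z(x))\ge0. \tag{12}$$

On the set $\{y=0\}$, Lemma 4.4 shows that $z(x)$ is rigid a.e. Since $z^l(x)\in C(a_x)$, both parts of (12) follow.

Suppose next that $y(x)\ne0$. Then for some $i$ we have $Q(z^l(x)-w_i(x))<0$ for all large $l$, so $z^l(x)$ is bounded by (3). Each of its cluster points $\gamma$ lies on $\Gamma(a_x)$ and satisfies $q(x,\gamma)=y(x)\ne0$. By Lemma 3.4(b) and the density of the points $w_i(x)$ in $C(a_x)$, there is only one such $\gamma$. Thus $z^l$ converges a.e. on $\{y\ne0\}$ to a function with values in $\Gamma(a_x)$. This function agrees there with the weak limit $z$, which proves (12).

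The first part of (12) says that $\sigma=a(x,\nabla u)$. By the second part, (3) and Fatou's lemma, $\liminf\int Q(z^l-z)\ge0$. By weak convergence, this is the same as

$$\liminf_l\int\sigma^l\cdot\nabla u^l\ge\int\sigma\cdot\nabla u.$$

For each $v\in K$, we may therefore pass to the limit in $\int\sigma^l\cdot\nabla(v-u^l)\ge\langle f,v-u^l\rangle$. Conclusion: $u$ solves (1). ∎

**Remark 4.1.** The order structure of $K$ is used twice: to make room for oscillations (Lemmas 2.1 and 4.3), and to localize the inequality (Lemma 4.4). Order-convexity is not required in the Hilbert lattice theory of Nishimura and Ok (2012). We do not know whether Theorem 4.1 holds without it, for example under gradient constraints.

## 5 Applications

**The Dirichlet Problem.** Applying Theorem 4.1 to $K=u_D+W_0^{1,p}(\Omega)$, after extending the load to $V$, gives the Leray-Lions theorem for fields $a(x,\nabla u)$ with its monotonicity hypothesis deleted.

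**Proposition 5.1.** *Let $a$ be an admissible field. For every $u_D\in W^{1,p}(\Omega)$ and $f\in W^{-1,p'}(\Omega)$, the equation*

$$-\operatorname{div}a(x,\nabla u)=f$$

*has a weak solution $u\in u_D+W_0^{1,p}(\Omega)$.*

In particular, $u\mapsto-\operatorname{div}a(x,\nabla u)$ maps $W_0^{1,p}(\Omega)$ onto its dual.

**Complementarity Problems.** Complementarity problems for Z-maps on infinite-dimensional vector lattices were studied by Cryer and Dempster (1980) and Riddell (1981). For the quasilinear Z-maps considered here, growth and coercivity suffice for solvability.

**Proposition 5.2.** *Let $a$ be an admissible field, let $f\in W^{-1,p'}(\Omega)$, and put $F(u):=-\operatorname{div}a(x,\nabla u)-f$. There is a $u\in W_0^{1,p}(\Omega)$ such that*

$$u\ge0,\qquad F(u)\ge0\qquad\text{and}\qquad\langle F(u),u\rangle=0.$$

**Proof.** Apply Theorem 4.1 on the positive cone of $W_0^{1,p}(\Omega)$. Then test the inequality with $0$, with $2u$, and with $u+w$ for $w$ in that cone. ∎

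**Optimization Theory.** Nonconvex integral functionals of the gradient need not attain their infima, even in the scalar case; see Cellina (1993) and Friesecke (1994). Under our growth and coercivity conditions, they always have stationary points.

**Proposition 5.3.** *Let $W:\Omega\times\mathbb R^n\to\mathbb R$ be measurable in $x$ and continuously differentiable in $\xi$, with $W(\cdot,0)$ integrable and $\nabla_\xi W$ admissible. For every obstacle set $K$ and every $f\in V^*$, the functional*

$$I(v):=\int_\Omega W(x,\nabla v)\,dx-\langle f,v\rangle$$

*has a point $u\in K$ with $\langle I'(u),v-u\rangle\ge0$ for all $v\in K$.*

**Proof.** By dominated convergence, the Gateaux derivative of $I$ is the map $F$ associated with $a=\nabla_\xi W$. Apply Theorem 4.1. ∎

**Example 5.1.** Let $n\ge2$, $p=4$ and $W(\xi):=|\xi-e_1|^2|\xi+e_1|^2$. With zero boundary values and zero load, the infimum of $I$ is $0$, as fine laminates show. It is not attained, since a minimizer would satisfy $\partial_2u=0$ and hence vanish identically, whereas $W(0)=1$. So the direct method is unavailable for this integrand. By Proposition 5.3, its Euler-Lagrange equation nevertheless has a weak solution for every boundary datum and every load. By Proposition 5.1, this remains true after any bounded Carathéodory field is added to $\nabla W$, even if the addition destroys the variational structure.
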